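# ALMOST KÄHLER STRUCTURES ON $\mathbb H^m\times\mathbb R^{2n-m}$ AND HOMOGENEOUS ALMOST KÄHLER SYMMETRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oguro constructed strictly almost Kähler structures on $\mathbb H^3\times\mathbb R^{2n-3}$, and excluded other hyperbolic factors under an invariance assumption. We remove this assumption and determine all almost Kähler structures on connected open subsets of $\mathbb H^m\times\mathbb R^{2n-m}$, $m\ge2$. We also classify the homogeneous almost Kähler structures compatible with the metric of an arbitrary simply connected Riemannian symmetric space. Strictly almost Kähler Einstein examples occur on $SL(3,\mathbb C)/SU(3)$, $SL(5,\mathbb R)/SO(5)$ and $E_{8(8)}/(\mathrm{Spin}(16)/\mathbb Z_2)$, among others.

*Mathematics Subject Classification.* 53C15, 53C25, 53C35.

## 1. Introduction

Let $(M,g)$ be a Riemannian manifold. By an *almost Kähler structure* on $M$ we mean an orthogonal almost complex structure $J$ for which $\Omega=g(J\cdot,\cdot)$ is closed. The metric is fixed throughout. We call $J$ *strictly almost Kähler* if it is not parallel, and *homogeneous* if the isometries preserving it act transitively. Goldberg's conjecture [6] on compact Einstein manifolds has led to the question of which symmetric spaces carry strictly almost Kähler structures.

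Real hyperbolic spaces of dimension at least four carry none, even locally ([3], [12], [14]). Neither do symmetric spaces of compact type (see [1]). On the other hand, Oguro and Sekigawa [13] found one on $\mathbb H^3\times\mathbb R$. In upper half-space coordinates it can be written as
$$\Omega_0=d\big(x_1^{-1}(\cos x_4\,dx_2+\sin x_4\,dx_3)\big),$$
and we denote it by $J_0$. Oguro [11] extended this example to $\mathbb H^3\times\mathbb R^{2n-3}$. He also showed that, for $m\ge 3$, an almost Kähler structure on $\mathbb H^m\times\mathbb R^{2n-m}$ exists only if $m=3$, provided that its components in the standard left-invariant frame depend only on the Euclidean variables. Later, Apostolov, Drăghici and Moroianu [2] found examples on certain Hermitian symmetric spaces of non-compact type. Further examples are due to Alekseevsky, on quaternionic Kähler solvable groups (see [4, Remark 14.100]), and to Catalano, Defever, Deszcz, Hotloś and Olszak [5], on conformally flat manifolds.

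In this paper we strengthen Oguro's result in two ways. The first requires neither invariance nor completeness.

**Theorem 1.** *Let $J$ be an almost Kähler structure on a connected open subset of $\mathbb H^m\times\mathbb R^{2n-m}$, $2\le m\le 2n$. Then one of the following holds.*

1. *$m=2$ and $J$ is Kähler.*
2. *$m=3$, and an isometry of $\mathbb H^3\times\mathbb R^{2n-3}$ carries $J$ to a restriction of the product of $J_0$ with the standard structure of $\mathbb C^{n-2}$.*

In particular, the uncountably many examples of [11] form a single congruence class in each dimension. The case $m=2n$ of Theorem 1 is the known result quoted above, and $\mathbb H^3\times\mathbb R$ is the subject of [13]. Our proof covers these cases too. It also shows that every local almost Kähler structure on $\mathbb H^2\times\mathbb H^2$ is Kähler (Proposition 1), a question recorded as open in [1].

The second result treats all simply connected symmetric spaces. Write such a space as $M=X\times F$, where $X=G/K$ is of non-compact type and $F$ is the product of a Euclidean space and a space of compact type. Let $G=KAN$ be an Iwasawa decomposition. Let $\gamma_1,\dots,\gamma_s$ be the cascade of highest restricted roots, recalled in Section 4, and let $m_1,\dots,m_s$ be their multiplicities. Put $\mathfrak a_0=\bigcap_i\ker\gamma_i$ and
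$$S_i=\begin{cases}\text{a point},&m_i=1,\\ \mathbb R,&m_i=2,\\ \text{the round }(m_i-1)\text{-sphere of radius }1/|\gamma_i|,&m_i\ge3.\end{cases}$$

**Theorem 2.** *An almost Kähler structure on $M=X\times F$ is homogeneous if and only if it is invariant under the group $N$ of some Iwasawa decomposition. Such a structure exists if and only if there is an isometry*
$$\mathfrak a_0\times F\cong S_1\times\dots\times S_s\times L\tag{1.1}$$
*with $L$ a Kähler symmetric space, possibly flat or a point. All such structures are given by formula (4.2) below.*

Oguro's assumption is invariance under $AN$, so his result is contained in the case $X=\mathbb H^m$, $F=\mathbb R^{2n-m}$ of Theorem 2. The cascade is due to Kostant (see [9], [10]), and its use in building exact symplectic forms on Borel subalgebras is classical. Our concern is the compatibility of such forms with the symmetric metric, and the proof that no other homogeneous structures exist. Section 5 lists the irreducible spaces that occur.

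## 2. Preliminaries

We put $R(X,Y,Z,W)=g([\nabla_X,\nabla_Y]Z-\nabla_{[X,Y]}Z,W)$ and extend all tensors complex-linearly. Let $J$ be almost Kähler. Since $\Omega$ is harmonic, $J$ is real analytic on a locally symmetric space.

Take a unitary frame $Z_1,\dots,Z_n$ of $T^{1,0}$, with dual frame $\theta^i$, and set $A_{ijk}=g(\nabla_{Z_i}Z_j,Z_k)=-A_{ikj}$. The condition $d\Omega=0$ means
$$g(\nabla_{\bar Z_i}Z_j,Z_k)=0,\qquad A_{ijk}+A_{jki}+A_{kij}=0.\tag{2.1}$$
The canonical Hermitian connection is $D=\nabla-\xi$, where $\xi_{Z_i}Z_j=\sum_kA_{ijk}\bar Z_k$, $\xi_{Z_i}\bar Z_j=0$, and $\xi$ is real. Its torsion satisfies $T(Z_j,\bar Z_k)=0$ and $T(Z_j,Z_k)=\sum_rA_{rjk}\bar Z_r$. Indices after a comma denote $D$-derivatives, taken from left to right.

Taking components in
$$R(X,Y)=R^D(X,Y)+(D_X\xi)_Y-(D_Y\xi)_X+\xi_{T(X,Y)}+[\xi_X,\xi_Y],$$
we obtain
$$R_{\bar l\bar qjk}=\sum_rA_{rjk}\bar A_{rlq},\qquad R_{\bar lijk}=A_{ijk,\bar l},\qquad R^D_{l\bar qi\bar j}=R_{l\bar qi\bar j}-\sum_rA_{lir}\bar A_{qjr}.\tag{2.2}$$
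The first equation is Gray's identity [7]. It shows that $J$ is Kähler if the curvature operator is non-negative. For a $(1,0)$-form $\varphi$, the Ricci identity reads
$$\varphi_{i,l\bar q}-\varphi_{i,\bar ql}=\sum_jR^D_{l\bar qi\bar j}\varphi_j.$$

Suppose now that the manifold is a Riemannian product, and let $P$ be the projection onto the first factor, of dimension $m$. Put
$$h_{i\bar j}=g(PZ_i,\bar Z_j),\qquad b_{ij}=g(PZ_i,Z_j).$$
At a given point we always choose the frame so that $h_{i\bar j}=\lambda_i\delta_{ij}$. From $P^2=P$ and $\operatorname{tr}P=m$ we get
$$(\lambda_i+\lambda_j-1)b_{ij}=0,\qquad\sum_rb_{ir}\bar b_{rj}=\lambda_i(1-\lambda_i)\delta_{ij},\qquad\sum_i\lambda_i=\frac m2.\tag{2.3}$$
Hence, if $0<\lambda<1$ is an eigenvalue of $h$, then $1-\lambda$ is an eigenvalue of the same multiplicity. From $\nabla P=0$ we get
$$h_{j\bar k,l}=\sum_rA_{ljr}\bar b_{rk},\qquad b_{jk,l}=(\lambda_k-\lambda_j)A_{ljk},\qquad b_{jk,\bar l}=0.\tag{2.4}$$
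On $\mathbb H^m\times\mathbb R^{2n-m}$, with $\mathbb H^m$ of curvature $-1$, the equations (2.2) become
$$\sum_rA_{rjk}\bar A_{rlq}=\lambda_j\lambda_k(\delta_{jl}\delta_{kq}-\delta_{jq}\delta_{kl}),\tag{2.5}$$
$$A_{ijk,\bar l}=h_{j\bar l}b_{ik}-h_{k\bar l}b_{ij},\tag{2.6}$$
$$R^D_{l\bar qi\bar j}=b_{li}\bar b_{qj}-h_{l\bar j}h_{i\bar q}-\sum_rA_{lir}\bar A_{qjr}.\tag{2.7}$$

## 3. The local classification

We begin with products of surfaces.

**Proposition 1.** *Every almost Kähler structure on an open subset of a product of two surfaces of constant curvatures $c_1,c_2$ is Kähler.*

*Proof.* Put $a_l=A_{l12}$ and $\kappa=-c_1-c_2$. Here $\lambda_1+\lambda_2=1$, so Gray's identity gives $|a|^2=\kappa\lambda_1\lambda_2$. Suppose that $a\ne0$ on an open set. Then $\kappa>0$, and $b$ is invertible there by (2.3).

If $\lambda_1=\lambda_2$ on an open subset, then $Dh=0$, and (2.4) gives $a=0$. We may therefore assume $\lambda:=\lambda_1>\lambda_2$. The eigenvalues of $h$ are $(1\pm f)/2$, where $f$ is the inner product of $\Omega$ with the area form of the first factor. This area form is parallel and $\Omega$ is harmonic, so $f$ and $\lambda$ are harmonic functions.

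By (2.3) and (2.4), $\lambda_{,l}=a_l\bar b_{12}$ and $|b_{12}|^2=\lambda(1-\lambda)$. Thus
$$|d\lambda|=\nu\lambda(1-\lambda),\qquad \nu=\sqrt{2\kappa}.$$
Write $\lambda=(1+e^{-\nu t})^{-1}$. Then $|dt|=1$, and harmonicity gives $\Delta t=-\lambda''(t)/\lambda'(t)$. Along a gradient geodesic of $t$, the volume element of the level hypersurfaces is consequently a constant multiple of
$$e^{\nu t}+2+e^{-\nu t}.\tag{3.1}$$

Let $C_1,C_2$ be the lengths of the two components of the unit velocity of this geodesic, and put $\nu_j=C_j\sqrt{-c_j}\in\mathbb C$. The normal Jacobi operator is parallel, with eigenvalues $0,-\nu_1^2,-\nu_2^2$. The volume element is a determinant of Jacobi fields, so it is a sum of polynomial multiples of the functions $e^{(\pm\nu_1\pm\nu_2)t}$.

The constant term in (3.1) forces $\nu_1=\pm\nu_2$. The other terms then force $\nu_1$ and $\nu_2$ to be real and non-zero, with $\nu=|\nu_1|+|\nu_2|$. The Cauchy–Schwarz inequality gives $2\kappa=\nu^2\le\kappa$, a contradiction. □

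In the next two lemmas, $J$ is an almost Kähler structure on a non-empty open subset of $\mathbb H^m\times\mathbb R^{2n-m}$.

**Lemma 1.** *If $h$ is positive definite, then $n\le2$.*

*Proof.* By (2.5), the vectors $(A_{rjk})_r\in\mathbb C^n$ with $j<k$ are non-zero and mutually orthogonal. Hence $n\le3$. Suppose that $n=3$. By (2.3), exactly $m-3$ of the $\lambda_i$ equal $1$; in particular $m\ge3$. Put $\chi_i=1$ if $\lambda_i=1$, and $\chi_i=0$ otherwise.

The map $A:\Lambda^2T^{1,0}\to(T^{1,0})^*$ is invertible. Its determinant $\sigma$ is a section of $(\Lambda^{3,0})^{\otimes3}$, and $|\sigma|=\det h$ by (2.5). Write $\sigma_{,l}=\zeta_l\sigma$ and $\sigma_{,\bar l}=\eta_{\bar l}\sigma$, and put $\tau_l=(\log\det h)_{,l}$. Then
$$\zeta_l+\overline{\eta_{\bar l}}=2\tau_l,\qquad\sum_l(\zeta_{l,\bar l}-\eta_{\bar l,l})=3\sum_{l,j}R^D_{l\bar lj\bar j}.$$
Define a tensor $c$ by $\sum_kc^{ik}h_{k\bar r}=\bar b_{ir}$, so that $c^{ik}=\bar b_{ik}/\lambda_k$. From (2.4)–(2.6) and $\eta_{\bar l}=\operatorname{tr}(A^{-1}A_{,\bar l})$ we find
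$$\tau_l=\sum_{i,k}A_{lki}c^{ik},\qquad\overline{\eta_{\bar l}}=\sum_{i,k}A_{ilk}c^{ik}.$$
Since $\tau_{l,\bar l}$ is real, these equations and (2.7) give
$$2\operatorname{Re}\sum_{i,k,l}\big((A_{lki}-A_{ilk})c^{ik}\big)_{,\bar l}=3\sum_k(\lambda_k-2\lambda_k^2)-3|A|^2,\tag{3.2}$$
where $|A|^2=\sum_{i,j,k}|A_{ijk}|^2$.

We now compute the left side. By (2.6) and (2.3),
$$\sum_{i,k,l}(A_{lki,\bar l}-A_{ilk,\bar l})c^{ik}=\sum_{i,k}\Big(2\lambda_k-\lambda_i-\frac m2\Big)\frac{|b_{ik}|^2}{\lambda_k}=\sum_k\Big(3\lambda_k-1-\frac m2\Big)(1-\lambda_k).$$
Next, (2.3) gives $\sum_kc^{ik}b_{kr}=(\lambda_i-\chi_i)\delta_{ir}$. Differentiating the definition of $c$ and using (2.4), we therefore get
$$c^{ik}{}_{,\bar l}=(1-\chi_i/\lambda_k)\,\bar A_{lik}.$$
Finally, (2.1) gives $\sum A_{ilk}\bar A_{lik}=\frac12|A|^2$. On substitution into (3.2), the terms in $|A|^2$ and $\sum\lambda_k^2$ cancel, leaving
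$$\frac{(m-4)(m+3)}2+2\sum_{i:\,\lambda_i=1}\ \sum_{k\ne i}\frac1{\lambda_k}\operatorname{Re}\sum_l(A_{lik}+A_{ilk})\bar A_{lik}=0.\tag{3.3}$$

If $m=3$, the double sum is empty and (3.3) reads $-3=0$.

Let $m\ge4$. Fix $i$ with $\lambda_i=1$, fix $k\neq i$, and let $j$ be the third index. By (2.5),
$$\sum_l|A_{lik}|^2=\lambda_k,\qquad |A_{ijk}|\le\sqrt{\lambda_j\lambda_k},\qquad|A_{jik}|\le\sqrt{\lambda_k}.$$
In $\sum_lA_{ilk}\bar A_{lik}$, the term $l=i$ is non-negative and the term $l=k$ vanishes. So the $(i,k)$-term of the double sum is at least $1-\sqrt{\lambda_j}\ge0$. This bound is positive when $m=4$, because then $\lambda_j<1$. Hence the left side of (3.3) is positive for every $m\ge4$, a contradiction. □

**Lemma 2.** *If $h$ is positive definite and $n=2$, then $m=3$ and $J$ is locally isometrically equivalent to $J_0$.*

*Proof.* Put $a=(a_1,a_2)=(A_{112},A_{212})$, so that $|a|^2=\lambda_1\lambda_2>0$. Proposition 1 excludes $m=2$. By (2.3), either $m=4$ and $(\lambda_1,\lambda_2)=(1,1)$, or $m=3$ and $(\lambda_1,\lambda_2)=(1,\frac12)$.

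In both cases $|a|$ is constant. With the Hermitian product of $\mathbb C^2$, this gives
$$\langle a_{,l},a\rangle+\langle a,a_{,\bar l}\rangle=0.\tag{3.4}$$
Differentiate along $\bar Z_q$ and use the Ricci identity for $A$. For $G_{lq}=\langle a_{,l},a_{,q}\rangle$ we obtain
$$G_{lq}=-\langle a_{,\bar q},a_{,\bar l}\rangle-\langle a_{,\bar ql},a\rangle-\langle a,a_{,\bar lq}\rangle-C_{lq},\tag{3.5}$$
where, by (2.7),
$$\begin{aligned}C_{lq}&=\sum_{i,j}R^D_{l\bar qi\bar j}a_j\bar a_i+|a|^2\sum_jR^D_{l\bar qj\bar j}\\&=\sum_{i,j}b_{li}\bar a_i\,\bar b_{qj}a_j-(\lambda_l\lambda_q+3|a|^2)a_l\bar a_q+|a|^2(\lambda_l-2\lambda_l^2)\delta_{lq}.\end{aligned}$$

If $m=4$, then $b\equiv0$ and $a_{,\bar l}\equiv0$. Thus $G_{lq}=\delta_{lq}+4a_l\bar a_q$ has rank two. This is impossible, since $a_{,1}$ and $a_{,2}$ are both orthogonal to $a$ by (3.4).

Let $m=3$. Choose a smooth frame with $h=\operatorname{diag}(1,\frac12)$ and $b=\operatorname{diag}(0,\frac12)$, and write $DZ_j=\sum_k\omega_j^kZ_k$. The equations (2.4) for $b$ give
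$$\omega_1^2=a_1\theta^1+a_2\theta^2,\qquad\omega_2^1=-\overline{\omega_1^2},\qquad\omega_2^2=0.\tag{3.6}$$
By (2.6) and (2.4),
$$a_{,\bar1}=(0,\tfrac12),\qquad a_{,\bar2}=0,\qquad a_{,\bar1l}=(-\tfrac12a_l,0),\qquad a_{,\bar2l}=(0,\tfrac12a_l).$$
Put $x=|a_1|^2$ and $y=|a_2|^2$, so that $x+y=\frac12$. Equations (3.4) and (3.5) become
$$\langle a_{,1},a\rangle=-\tfrac12a_2,\quad\langle a_{,2},a\rangle=0,\quad G_{11}=\tfrac14+\tfrac72x,\quad G_{22}=\tfrac12y,\quad G_{12}=2a_1\bar a_2.$$
The components of $a_{,1}$ and $a_{,2}$ in the complex line $a^\perp$ thus have squared lengths $4x$ and $y/2$, and inner product $G_{12}$. Hence $2xy=|G_{12}|^2=4xy$. By continuity, locally either $x\equiv0$ or $y\equiv0$.

We have $Da_2=da_2-a_1\omega_2^1-a_2\omega_1^1$. If $a_2\equiv0$, then $a_{2,1}=0$ by (3.6). Then $a_{,1}$ is proportional to $a$, although its component in $a^\perp$ has squared length $4x=2$. So $a_1\equiv0$.

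Choose the phase of $Z_1$ so that $a_2=1/\sqrt2$. Now $a_{,1}=-a_2a$ and $a_{2,2}=0$, and the formula for $Da_2$ gives
$$\omega_1^1=(\theta^1-\bar\theta^1)/\sqrt2.$$
All coefficients of $\nabla$ in this frame are therefore constants which do not depend on $J$. The same argument applies to $J_0$. Two frames with the same constant structure functions are related by a local diffeomorphism, and here it is an isometry carrying $J$ to $J_0$. □

*Proof of Theorem 1.* Work on an open set where $E=T^{1,0}\cap\ker P$ has constant rank. By (2.5) and (2.1), $A$ vanishes whenever one of its arguments lies in $E$. For a section $Z$ of $E$, we therefore have $\nabla Z\in T^{1,0}$ and $P\nabla Z=0$. So $E$ is parallel, and $J$ is parallel in the directions of $E\oplus\bar E$.

It follows that $J$ is locally the product of a constant complex structure on a Euclidean factor and an almost Kähler structure on an open subset of $\mathbb H^m\times\mathbb R^{2n'-m}$ with $h$ positive definite. By Lemmas 1 and 2, either $n'=1$, in which case $m=2$ and $J$ is Kähler, or $m=3$ and the second structure is locally equivalent to $J_0$. Local isometries of $\mathbb H^3\times\mathbb R^{2n-3}$ extend globally. By analyticity, the conclusion holds on the whole connected domain. □

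## 4. The homogeneous classification

We use the notation of Theorem 2. Let $\theta$ now denote the Cartan involution of $\mathfrak g=\mathfrak k+\mathfrak p$, and let $(\,,)$ be the invariant bilinear form which restricts to the metric on $\mathfrak p$. Let $\Sigma$ be the restricted root system, and let $H_\alpha\in\mathfrak a$ be dual to the root $\alpha$. Give $\mathfrak n$ the inner product $\langle Y,Y'\rangle=-\frac12(Y,\theta Y')$.

The map $(n,H)\mapsto n\exp(-H)K$ identifies $M$ with $N\times B$, where $B=\mathfrak a\times F$. Let $\vartheta=\sum_{\alpha>0}\vartheta_\alpha$ be the left Maurer–Cartan form of $N$, decomposed into root spaces. Regarding roots as functions on $B$, we have
$$g=g_B+\sum_{\alpha>0}|\varepsilon_\alpha|^2,\qquad\varepsilon_\alpha=e^{\alpha}\vartheta_\alpha.$$
We use the $\varepsilon_\alpha$ to identify each tangent space of $M$ isometrically with $TB\oplus\mathfrak n$.

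Put $\Sigma_1=\Sigma$. As long as $\Sigma_i\neq\emptyset$, let $\gamma_i$ be the highest root of an irreducible component of $\Sigma_i$, and set
$$\Sigma_{i+1}=\{\alpha\in\Sigma_i:\alpha\perp\gamma_i\},\qquad\Gamma_i=\{\alpha\in\Sigma_i:\langle\alpha,\gamma_i\rangle>0,\ \alpha\ne\gamma_i\},\qquad V_i=\bigoplus_{\alpha\in\Gamma_i}\mathfrak g_\alpha.$$
The $\gamma_i$ are mutually orthogonal, and the *layers* $\Gamma_i\cup\{\gamma_i\}$ partition the positive roots. Since $\gamma_i$ is a highest root, every $\alpha\in\Gamma_i$ satisfies $\langle\alpha,\gamma_i\rangle=\frac12|\gamma_i|^2$. The root $\gamma_i-\alpha$ also lies in $\Gamma_i$, with the same multiplicity. Put $2\rho=\sum_{\alpha>0}(\dim\mathfrak g_\alpha)\alpha$, and $\omega_E(Y,Y')=\langle E,[Y,Y']\rangle$ for $E,Y,Y'\in\mathfrak n$.

The following facts are standard, but we include the short proofs.

**Lemma 3.**

(a) *If $\alpha,\alpha'>0$ and $\alpha+\alpha'=\gamma_i$, then $\alpha,\alpha'\in\Gamma_i$.*

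(b) *If $\alpha>0$ and $\gamma_i+\alpha$ is a root, then $\gamma_i+\alpha\in\Gamma_j$ for some $j<i$. For $i\ne j$, neither $\gamma_i+\gamma_j$ nor $\gamma_i-\gamma_j$ is a root.*

(c) $\langle2\rho,\gamma_i\rangle=(m_i+\frac12\dim V_i)|\gamma_i|^2$.

(d) *For $E\in\mathfrak g_{\gamma_i}$, the form $\omega_E$ is supported on $V_i$, where it equals $\langle j_E\cdot,\cdot\rangle$ with $j_E^2=-|\gamma_i|^2|E|^2$.*

*Proof.* (a) Let $j$ be the first layer containing $\alpha$ or $\alpha'$. Then $\langle\gamma_i,\gamma_j\rangle>0$, so $j=i$. Taking inner products with $\gamma_i$ gives the claim.

(b) Since $\gamma_i$ is highest in its component of $\Sigma_i$, the root $\alpha$ lies in a layer $j<i$. Then $\gamma_i+\alpha$ lies in the same layer, and it is not $\gamma_j$ by (a). For $i<j$, the sum $\gamma_i+\gamma_j$ is therefore not a root, and $\gamma_i-\gamma_j$ is its reflection.

(c) The sum of the roots in the $j$-th layer, with multiplicities, is $(m_j+\frac12\dim V_j)\gamma_j$.

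(d) The first assertion follows from (a). Invariance of $(\,,)$ gives $j_EY=[E,\theta Y]$. Since $[E,Y]=0$ and $[E,\theta E]=-2|E|^2H_{\gamma_i}$, we get
$$j_E^2Y=[[E,\theta E],Y]=-|\gamma_i|^2|E|^2Y.\qquad\square$$

For functions $u_\alpha:B\to\mathfrak g_\alpha$, the Maurer–Cartan equation gives
$$d\langle u_\alpha,\varepsilon_\alpha\rangle=\langle(du_\alpha+u_\alpha\,d\alpha)\wedge\varepsilon_\alpha\rangle-\omega_{u_\alpha}.\tag{4.1}$$

Suppose that a splitting (1.1) of $Q=\mathfrak a_0\times F$ is given. Let $u_i:Q\to\mathfrak g_{\gamma_i}$ be the projection onto $S_i$, followed by a local isometry into the sphere of radius $1/|\gamma_i|$ in $\mathfrak g_{\gamma_i}$. Let $\beta$ be the Kähler form of a parallel orthogonal complex structure on $L$. Pull these back to $B=\operatorname{span}\{H_{\gamma_i}\}\times Q$ and define
$$\boxed{\ \Omega=d\Big(\sum_{i=1}^s\langle u_i,\varepsilon_{\gamma_i}\rangle\Big)+\beta.\ }\tag{4.2}$$

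**Proposition 2.** *The form (4.2) defines a homogeneous, $N$-invariant almost Kähler structure on $M$.*

*Proof.* The form is closed and $N$-invariant. By (4.1), it is the sum of the forms
$$d\gamma_i\wedge\langle u_i,\varepsilon_{\gamma_i}\rangle,\qquad\langle du_i\wedge\varepsilon_{\gamma_i}\rangle,\qquad-\omega_{u_i},\qquad\beta.$$
These are supported, respectively, on the spaces
$$\mathbb RH_{\gamma_i}\oplus\mathbb Ru_i,\qquad TS_i\oplus(\mathfrak g_{\gamma_i}\cap u_i^\perp),\qquad V_i,\qquad TL,$$
which give an orthogonal decomposition of $TM$. Each form is the Kähler form of an orthogonal complex structure on its space. This follows from $|u_i|=1/|\gamma_i|$, the fact that $du_i$ is isometric on $TS_i$, and Lemma 3(d). So $\Omega$ is almost Kähler.

For homogeneity, note that $A$ and the isometries of $F$ preserve all the $\varepsilon_\alpha$. Together they realize the translations along the $H_{\gamma_i}$, the transvections of $L$, and the translations or rotations of the $S_i$. The first two kinds of motion preserve $\Omega$.

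To compensate for a motion of $S_i$, take orthonormal $E,E'\in\mathfrak g_{\gamma_i}$. The element $[E,\theta E']$ lies in the centralizer of $\mathfrak a$ in $\mathfrak k$. It annihilates $\mathfrak g_{\gamma_j}$ for $j\ne i$ by Lemma 3(b), and it maps $E'$ to $-2|\gamma_i|^2E$. For $m_i\ge2$, the group generated by these elements is thus transitive on the spheres in $\mathfrak g_{\gamma_i}$. It fixes the coordinates of $B$ and rotates $\varepsilon_{\gamma_i}$. Combined with the motion of $S_i$ which rotates $u_i$ in the same way, it preserves $\Omega$. These automorphisms and $N$ act transitively. □

**Proposition 3.** *Every $N$-invariant almost Kähler structure on $M$ has the form (4.2).*

*Proof. Step 1: a bounded primitive.* Decompose $\Omega$ according to $T^*B\oplus\mathfrak n^*$. The equation $d\Omega=0$ shows that the $B$-part $\beta$ is closed. It also shows that the mixed part is $\langle d\mu\wedge\vartheta\rangle$ for a function $\mu=\sum\mu_\alpha:B\to\mathfrak n$, because $B$ is simply connected. Hence
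$$\Omega=d\langle\mu,\vartheta\rangle+\beta+\sigma$$
with a constant $\sigma\in\Lambda^2\mathfrak n^*$.

Since $J$ is orthogonal, $d\mu_\alpha$ has operator norm at most $e^\alpha$. So $\mu_\alpha$ converges along every ray in the direction $-H_\alpha$. The limit does not depend on the ray, since any two such rays stay a bounded distance apart. Subtracting these limits and changing $\sigma$ accordingly, we obtain
$$|\mu_\alpha|\le e^\alpha/|\alpha|.\tag{4.3}$$
On $\mathfrak g_\alpha\times\mathfrak g_{\alpha'}$ the constant $\sigma$ is now $O(e^{\alpha+\alpha'})$, so $\sigma=0$. With $u_\alpha=e^{-\alpha}\mu_\alpha$, we have
$$\Omega=\sum_\alpha d\langle u_\alpha,\varepsilon_\alpha\rangle+\beta,\qquad|u_\alpha|\le1/|\alpha|.$$

*Step 2: induction along the cascade.* We show that $|u_{\gamma_i}|=1/|\gamma_i|$ and that $\mu_\alpha=0$ for $\alpha\in\Gamma_i$. Assume this for all smaller indices, and write $\gamma=\gamma_i$, $u=u_\gamma$.

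By Lemma 3(b) and the induction hypothesis, $\Omega(\mathfrak g_\gamma,\mathfrak n)=0$. Thus $J\mathfrak g_\gamma\subset TB$. Summing $|JE|^2=1$ over an orthonormal basis of $\mathfrak g_\gamma$ gives
$$|du+u\,d\gamma|^2=m_i.\tag{4.4}$$

Let $E\in\mathfrak g_\gamma$ and $\varphi\in C_c^\infty(B)$. Since $\Omega$ is coclosed, $\langle\Omega,d\langle\varphi E,\varepsilon_\gamma\rangle\rangle$ is the divergence of an $N$-invariant vector field with compact support in $B$. As $N$ is unimodular, the integral of this function over $B$ against the weight $e^{2\rho}$ vanishes. Put $u_E=\langle u,E\rangle$. By (4.1) and Lemma 3(d), this says
$$\int_B\Big(\langle d\varphi+\varphi\,d\gamma,\ du_E+u_E\,d\gamma\rangle+\tfrac12|\gamma|^2(\dim V_i)\,\varphi u_E\Big)e^{2\rho}=0.$$
Integrate by parts and use Lemma 3(c). With $\Delta=\operatorname{div}\operatorname{grad}$ on $B$, we find
$$\Delta u+2\langle\rho,du\rangle+(m_i-1)|\gamma|^2u=0.\tag{4.5}$$
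By (4.4) and (4.5), the function $w=1-|\gamma|^2|u|^2$ satisfies
$$\Delta w+2\langle\rho+\gamma,dw\rangle+2m_i|\gamma|^2w=0,\qquad0\le w\le1.$$

Integrate $w$ over the compact factor of $F$. The result $\bar w$ is a bounded non-negative function on a Euclidean space. It solves an equation with constant coefficients whose symbol is non-zero at the origin, so its Fourier transform vanishes near the origin. Take a non-zero Schwartz function $\psi$ whose Fourier transform is supported in a sufficiently small ball about the origin. Then $\bar w*|\psi|^2=0$. Non-negativity gives $\bar w=0$, and hence $w=0$.

So $|u|=1/|\gamma|$. By (4.1), $\Omega$ takes the value $1$ on the pair of unit vectors $H_\gamma/|\gamma|$ and $|\gamma|u$. Hence $J$ maps the first to the second. This means that
$$du(H_\gamma)=0,\qquad\beta(H_\gamma,\cdot)=0,\qquad d\mu_\alpha(H_\gamma)=0\quad(\alpha\ne\gamma).\tag{4.6}$$
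For $\alpha\in\Gamma_i$ we have $\alpha(H_\gamma)>0$, so (4.3) and (4.6) give $\mu_\alpha=0$. This completes the induction.

*Step 3: the splitting.* By (4.6), the maps $u_i=u_{\gamma_i}$ and the closed form $\beta$ are pulled back from $Q$. Formula (4.1) shows that $J$ maps $\bigoplus_i(\mathfrak g_{\gamma_i}\cap u_i^\perp)$ isometrically onto a subbundle $\mathcal H\subset TQ$, and that this map is, up to sign, the transpose of $(du_1,\dots,du_s)$. Therefore $(u_1,\dots,u_s)$ is a Riemannian submersion of $Q$ to the product of the spheres of radii $1/|\gamma_i|$, with horizontal distribution $\mathcal H$.

Since $J\mathcal H\perp TQ$ and $J$ preserves the vertical distribution, $\mathcal H=\ker\beta$. Thus $\mathcal H$ is integrable, and hence totally geodesic.

We now use a standard argument (compare [16]). Along a horizontal geodesic $c$, defined for all time, the shape operator $W$ of the fibres satisfies
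$$W'+W^2+R(\cdot,\dot c)\dot c=0$$
on the vertical space. As $Q$ has non-negative curvature, $(\operatorname{tr}W)'\le-\operatorname{tr}W^2$. A non-zero trace would blow up in finite positive or negative time. So $\operatorname{tr}W\equiv0$, and then $W\equiv0$.

Both distributions are therefore parallel, and de Rham's theorem splits $Q$. The horizontal factor is the universal cover of a component of the product of spheres, that is, $S_1\times\dots\times S_s$. The form $\beta$ is pulled back from an almost Kähler form on the vertical factor $L$. Since $L$ is a symmetric space of non-negative curvature, its curvature operator is non-negative, and this form is Kähler by (2.2). □

*Proof of Theorem 2.* In view of Propositions 2 and 3, it remains to show that a homogeneous structure is invariant under some $N$. We use three standard facts (see [15]).

- The identity component of a real linear algebraic group is a product $TC$, with $T$ connected and triangular over $\mathbb R$, and $C$ compact.
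- Every connected triangular subgroup of the adjoint group $G$ is conjugate to a subgroup of $AN$.
- A linear Lie algebra and its algebraic hull have the same derived algebra.

Let $\mathfrak h\subset\mathfrak g\oplus\mathfrak{isom}(F)$ be the Lie algebra of the automorphism group of the structure, and write the identity component of its algebraic hull as $TC$. The compact group $C$ fixes a point of $X$, so $T$ is transitive on $X$. For a suitable Iwasawa decomposition, its projection to $G$ is therefore $AN$. Its projection to the isometry group of $F$ consists of Euclidean translations, since a triangular group has trivial image in the compact quotient. Consequently
$$\mathfrak n=[\mathfrak t,\mathfrak t]\subset[\mathfrak h,\mathfrak h]\subset\mathfrak h.\qquad\square$$

## 5. Examples

Every structure (4.2) is strictly almost Kähler if $X$ has a non-Hermitian irreducible factor, because $M$ then has no parallel complex structure.

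**Corollary 1.** *The space $X\times\mathbb R^d$ has a homogeneous almost Kähler structure if and only if its dimension is even, every $m_i$ is at most $2$, and*
$$\operatorname{rank}X+d\ge m_1+\dots+m_s.$$

*Proof.* Here $Q$ is Euclidean of dimension $\operatorname{rank}X-s+d$. So (1.1) requires $m_i\le2$ and $\dim L=\operatorname{rank}X+d-\sum m_i$. This number has the same parity as $\dim M$, because each $V_i$ is even-dimensional by Lemma 3(d). Conversely, these conditions give a splitting (1.1). □

**Corollary 2.** *An irreducible non-Hermitian symmetric space $G/K$ of non-compact type has a homogeneous almost Kähler structure if and only if $G$ is locally isomorphic to one of the following:*

- $SL(n,\mathbb R)$, *with $n\ge5$ and $n\equiv1,2\pmod4$;*
- $SL(2l+1,\mathbb C)$, *with $l\ge1$;*
- $SO(p,q)$, *with $3\le p\le q$, and either $p$ even or $q=p+1$;*
- $G_{2(2)},\ F_{4(4)},\ E_{6(6)},\ E_{6(2)},\ E_{7(7)},\ E_{7(-5)},\ E_{8(8)},\ E_{8(-24)}$.

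*All these structures are strictly almost Kähler, and the metrics are Einstein.*

*Proof.* We apply Corollary 1 with $d=0$, using the tables of restricted roots in [8, Chapter X].

For split groups, and for $E_{6(2)}$, $E_{7(-5)}$ and $E_{8(-24)}$, every $m_i$ equals $1$. Only the parity of the dimension then matters.

For $SO(p,q)$ with $p<q$, the cascade consists of the roots $e_{2j-1}\pm e_{2j}$, of multiplicity $1$, together with $e_p$, of multiplicity $q-p$, when $p$ is odd. In this case $s=p$ is the rank, so all $m_i$ must equal $1$.

For complex groups, every $m_i$ equals $2$, and we need $\operatorname{rank}X\ge2s$. The value of $s$ is $\lceil r/2\rceil$ for $A_r$, $r-1$ for $D_r$ with $r$ odd, $4$ for $E_6$, and the rank otherwise. Only $A_{2l}$ satisfies the inequality.

The remaining groups are $Sp(p,q)$, $SU^*(2n)$, $F_{4(-20)}$ and $E_{6(-26)}$. For these, $m_1=3,4,7,8$, respectively. □

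We claim no novelty for the existence statement on the quaternionic Kähler members of this list, in view of Alekseevsky's examples cited in Section 1.

**Example 1.** For $\mathbb H^3$ we have $s=1$ and $m_1=2$, while for $SL(3,\mathbb R)/SO(3)$ we have $s=1$, $m_1=1$ and rank two. By Corollary 1, the product $\mathbb H^3\times SL(3,\mathbb R)/SO(3)$ is strictly almost Kähler. Here a direction in a maximal flat of the second factor plays the part of the Euclidean line in [13].

**Example 2.** Given any $X$, take $F=S_1\times\dots\times S_s\times\mathbb R^d$, with $d\in\{0,1\}$ chosen so that $\dim\mathfrak a_0+d$ is even. Then (1.1) holds. Thus every symmetric space of non-compact type is a Riemannian factor of a homogeneous almost Kähler symmetric space. For instance, we obtain $\mathbb HH^q\times S^2$ and $\mathbb OH^2\times S^6$, with the radii prescribed above. For $X=\mathbb H^m$ with $m\ge4$ we obtain the conformally flat space $\mathbb H^m\times S^{m-2}$; conformally flat examples in all even dimensions at least four were already given in [5]. In particular, Theorem 1 fails if the Euclidean factor is replaced by a sphere.

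**Remark.** Theorem 1 and Proposition 1 concern arbitrary local structures. Theorem 2 and the non-existence statements in its corollaries concern homogeneous, or equivalently $N$-invariant, structures. We do not know whether a simply connected symmetric space can carry an almost Kähler structure which is not homogeneous.

## References

1. Apostolov, V. and Drăghici, T., *The curvature and the integrability of almost-Kähler manifolds: a survey*, Fields Inst. Commun. **35** (2003), 25–53; arXiv:math/0302152.
2. Apostolov, V., Drăghici, T. and Moroianu, A., *A splitting theorem for Kähler manifolds whose Ricci tensors have constant eigenvalues*, Internat. J. Math. **12** (2001), 769–789.
3. Armstrong, J., *An ansatz for almost-Kähler, Einstein 4-manifolds*, J. Reine Angew. Math. **542** (2002), 53–84.
4. Besse, A. L., *Einstein Manifolds*, Springer, 1987.
5. Catalano, D., Defever, F., Deszcz, R., Hotloś, M. and Olszak, Z., *A note on almost Kähler manifolds*, Abh. Math. Sem. Univ. Hamburg **69** (1999), 59–65.
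6. Goldberg, S. I., *Integrability of almost Kähler manifolds*, Proc. Amer. Math. Soc. **21** (1969), 96–100.
7. Gray, A., *Curvature identities for Hermitian and almost Hermitian manifolds*, Tôhoku Math. J. **28** (1976), 601–612.
8. Helgason, S., *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.
9. Joseph, A., *A preparation theorem for the prime spectrum of a semisimple Lie algebra*, J. Algebra **48** (1977), 241–289.
10. Kostant, B., *The cascade of orthogonal roots and the coadjoint structure of the nilradical of a Borel subgroup of a semisimple Lie group*, Moscow Math. J. **12** (2012), 605–620.
11. Oguro, T., *Examples of non-Kähler, almost Kähler symmetric spaces*, C. R. Math. Rep. Acad. Sci. Canada **18** (1996), 243–246.
12. Oguro, T. and Sekigawa, K., *Non-existence of almost Kähler structure on hyperbolic spaces of dimension $2n(\ge4)$*, Math. Ann. **300** (1994), 317–329.
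13. Oguro, T. and Sekigawa, K., *Almost Kähler structures on the Riemannian product of a 3-dimensional hyperbolic space and a real line*, Tsukuba J. Math. **20** (1996), 151–161.
14. Olszak, Z., *A note on almost Kähler manifolds*, Bull. Acad. Polon. Sci. **26** (1978), 139–141.
15. Onishchik, A. L. and Vinberg, E. B. (eds.), *Lie Groups and Lie Algebras III*, Encyclopaedia Math. Sci. **41**, Springer, 1994.
16. Walschap, G., *Metric foliations and curvature*, J. Geom. Anal. **2** (1992), 373–381.
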